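# An Approximation Scheme for the Multi-Echelon ELS Model with Economies of Scale and a Perishable Final Stage

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the uncapacitated Economic Lot-sizing (ELS) problem in a serial supply chain with general economies of scale cost functions. Demand occurs at the last echelon, where stock is perishable and backlogging is allowed under the usual monotonicity assumptions on age. No stock is lost at the earlier echelons. We give a polynomial time approximation scheme in which the number of echelons is part of the input. The scheme also applies to single-source flows in planar networks whose source and sinks lie on one face. It rests on a structural theorem: a cost within $1+\varepsilon$ of the optimum is attained by moving goods in independent groups, each containing a number of lots that depends only on $\varepsilon$. We also prove that the problem is strongly NP-hard when the number of echelons is part of the input, so it has no fully polynomial scheme unless P = NP.

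**Keywords** Economic lot-sizing problem; Serial supply chain; Perishable inventory; Economies of scale function; Approximation scheme.

## 1 Introduction

The ELS problem of Wagner and Whitin [1] is tractable because, under concave costs, no demand needs to be split between orders. Freight tariffs often have only economies of scale: total cost is nondecreasing and average cost is nonincreasing. Splitting can then be profitable. Chan et al. [2] show that the problem becomes NP-hard and that zero-inventory-ordering policies cost at most $4/3$ times the optimum. For perishable inventory, Chu et al. [3] obtain the tight ratio $(4\sqrt2+5)/7$ for unsplit solutions, and Bai et al. [4] extend this ratio to backlogging. These results concern one stocking point.

For a serial chain with any number of echelons and concave costs, Zangwill [5] gives a polynomial algorithm. The send-and-split method of Erickson et al. [6] extends it to planar networks with terminals on one face, and Ahmed et al. [7] treat further concave cases. An economies of scale function $f$ is within a factor 2 of the concave function $\inf_{x>0}f(x)(1+y/x)$ of $y>0$, so these algorithms give a 2-approximation for nonperishable goods. We know of no better published guarantee for an arbitrary number of echelons. Single-echelon schemes such as that of van Hoesel and Wagelmans [8] use a one-dimensional inventory state, whereas here the state has one coordinate per echelon. For related costs in planar digraphs with terminals anywhere, Chekuri and Jain [9] obtain polylogarithmic ratios.

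In this paper, we ask how much splitting is needed to remove the constant-factor loss. We supply the perishable stocking point of [4] through a lossless serial chain, or more generally a lossless planar network. Send-and-split optimizes the movement of one lot at a time. We prove that it suffices to optimize $K$ adjacent lots jointly, where $K=(1/\varepsilon)^{O(1/\varepsilon)}$ is independent of the horizon, the number of echelons and the cost functions (Theorem 1). This gives a polynomial time approximation scheme (Theorem 2), whose large exponent makes it a theoretical result. Theorem 3 excludes a fully polynomial scheme unless P = NP.

The analysis borrows the idea of shifting from Baker [10] and Arora [11], and it uses a coloring theorem of Asinowski et al. [12]. The main new step is a merging procedure (Lemma 1), after which the goods in any shipment have only a bounded number of different histories.

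## 2 Formulations and the optimality properties

### 2.1 Notations and formulations

We use the following notations, with periods $1,\dots,n$.

- $G=(V,E)$ = the directed supply network, with source $r$;
- $o_i$ = the node at which the retailer receives its order of period $i$, where $r,o_1,\dots,o_n$ are distinct;
- $y_e$, $f_e(y_e)$ = the flow on arc $e$ and its cost;
- $d_t$, $x_i$ = the demand of period $t$ and the order quantity of period $i$;
- $M_{it}$ = the part of $d_t$ served by order $i$;
- $I_{il}$, $H_{il}(I_{il})$ = the stock of order $i$ carried out of period $l\ge i$ and its cost;
- $\alpha_{il}\in[0,1]$ = the fraction of $I_{il}$ that is lost;
- $Z_{kl}$, $B_{kl}(Z_{kl})$ = the demand of period $k$ still unfilled after period $l\ge k$ and its cost.

Let $A^i_{lt}=\prod_{h=l}^{t-1}(1-\alpha_{ih})^{-1}$. Put $g_{it}=A^i_{it}$ for $i\le t$ and $g_{it}=1$ for $i>t$. If $g_{it}=\infty$, the variable $M_{it}$ is omitted. Our problem is

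$$(MBP)\qquad \min\ \sum_{e\in E}f_e(y_e)+\sum_{i\le l}\,[H_{il}(I_{il})+B_{il}(Z_{il})]$$

subject to

$$y\text{ is a flow from }r\text{ that delivers }x_i\text{ to each }o_i, \tag{1}$$

$$x_i=\sum_t g_{it}M_{it},\qquad d_t=\sum_i M_{it}, \tag{2}$$

$$I_{il}=\sum_{t>l}A^i_{lt}M_{it},\qquad Z_{kl}=\sum_{i>l}M_{ik},\qquad y,M\ge0. \tag{3}$$

We also admit the version without backlogging, in which $M_{it}=0$ for $i>t$.

Every cost function $f$ has economies of scale: $f(0)=0$, $f$ is nondecreasing, and $f(x)/x$ is nonincreasing. Such a function is subadditive and lower semicontinuous, and

$$f(x')\le f(x)\max\{1,x'/x\}\qquad(x>0). \tag{4}$$

The data are rational, and the cost functions can be evaluated in polynomial time. We assume that the instance is feasible and that $D=\sum_t d_t>0$, and we write OPT for its optimal cost. The first two assumptions below are those of [4], which we need only for $i<j$.

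**Assumption 1.** $\alpha_{il}\ge\alpha_{jl}$ for $i<j\le l$.

**Assumption 2.** $H_{il}(y+\Delta)-H_{il}(y)\ge H_{jl}(x+\Delta)-H_{jl}(x)$ for $i<j\le l$ and $x,y,\Delta\ge0$. The same holds for $B$.

**Assumption 3.** $G$ can be drawn in the plane together with an extra node joined to $r,o_1,\dots,o_n$ in this cyclic order.

Two special cases are of particular interest.

- *The serial chain with $L$ echelons.* The nodes are $r$ and the pairs $(\ell,t)$, with $o_t=(L,t)$. There are production arcs $r\to(1,t)$ and, for $\ell<L$, transport arcs $(\ell,t)\to(\ell+1,t)$ and holding arcs $(\ell,t)\to(\ell,t+1)$. The case $L=1$ is problem BP of [4].
- *Planar flows.* With $\alpha\equiv1$ and no backlogging, $x_t=d_t$. Then MBP is the minimum cost flow problem in a planar network with one source and all terminals on one face.

### 2.2 The optimality properties

The first property is the FIFO property of [3, 4]. We prove it for the present model.

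**Property 1.** *There is an optimal solution in which the support of $y$ is acyclic and there are no $i<j$ and $t<k$ with $M_{jt}>0$ and $M_{ik}>0$.*

**Proof.** Canceling directed cycles does not increase cost, so we may bound all flows by a large constant. The optimal solutions then form a nonempty compact set. Choose one for which $(M_{11},M_{12},\dots,M_{nn})$ is lexicographically largest, and cancel its cycles.

Suppose that $M_{jt},M_{ik}>0$ with $i<j$ and $t<k$. By Assumption 1,

$$\theta:=\frac{g_{jk}}{g_{jt}}=\prod_{l=\max(j,t)}^{k-1}(1-\alpha_{jl})^{-1}\quad\text{satisfies}\quad 1\le\theta\le\frac{g_{ik}}{g_{it}}<\infty .$$

For small $\eta>0$, move $\eta$ units of demand $k$ from order $i$ to order $j$, and move $\theta\eta$ units of demand $t$ from order $j$ to order $i$. The effects are as follows.

- The order $x_j$ is unchanged and $x_i$ does not increase. Any surplus is removed along paths of $y$.
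- For $l<t$, the stock $I_{jl}$ is unchanged and $I_{il}$ does not increase.
- For $t\le l<k$, the stock $I_{il}$ falls by $\eta A^i_{lk}$ if $l\ge i$, and $I_{jl}$ rises by $\eta A^j_{lk}\le\eta A^i_{lk}$ if $l\ge j$.
- The backlog $Z_{kl}$ rises by $\eta$ for $\max(i,k)\le l<j$. In each such period $Z_{tl}$ falls by $\theta\eta\ge\eta$. No other backlog rises.

By Assumption 2 the cost does not increase. If backlogging is forbidden, then $j\le t$ and none is created. The first changed entry of $M$ is $M_{it}$, which increases. This is a contradiction. ∎

We describe solutions by moving intervals through a network. All intervals are half-open, and every point starts at $r$. A *shipment* $(e,J)$ takes an interval $J$, all of whose points are currently at the tail of $e$, to the head of $e$.

**Property 2.** *Let $y$ satisfy (1) and have acyclic support, and put $X_i=x_1+\dots+x_i$. There is a sequence of shipments $(e,J_e)$, one for each arc with $y_e>0$, such that $|J_e|=y_e$ and each interval $[X_{i-1},X_i)$ ends at $o_i$.*

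**Proof.** Let $z$ be the extra node of Assumption 3. Add arcs $o_i\to z$ with flow $x_i$ and a return arc $z\to r$ with flow $X_n$. This gives a planar circulation. As in Hassin [13], there is a potential $\varphi$ on the faces such that the flow on every arc is $\varphi(\text{right face})-\varphi(\text{left face})$. Put $J_e=[\varphi(\text{left face}),\varphi(\text{right face}))$. After reflecting the drawing if necessary and shifting $\varphi$, the arc $o_i\to z$ has interval $[X_{i-1},X_i)$ and the return arc has interval $[0,X_n)$.

Fix a real number $s$. Around any node, $\varphi$ passes the level $s$ upward as often as downward. Hence the arcs with $s\in J_e$ decompose into arc-disjoint directed cycles, and each cycle must use the return arc. There is therefore exactly one cycle if $s\in[0,X_n)$, and none otherwise. For $s\in[X_{i-1},X_i)$, its part in $G$ is a path from $r$ to $o_i$. Listing the arcs in topological order of their tails gives the required sequence. ∎

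### 2.3 Schedules and convoys

We extend $G$ to a network $\mathcal N$ with a sink $\tau_t$ for each period. Each arc $e$ has a cost function $f_e$ and a factor $a_e\ge1$, meaning that $a_e$ units enter for each unit that leaves. Unless stated otherwise, new arcs have zero cost and all factors are 1.

- For each order $i$, add nodes $\langle i,l\rangle$ for $l\ge i$, with $\langle i,i\rangle=o_i$, and arcs $\langle i,l\rangle\to\tau_l$. If $\alpha_{il}<1$, add a holding arc $\langle i,l\rangle\to\langle i,l+1\rangle$ with cost $H_{il}$ and factor $(1-\alpha_{il})^{-1}$.
- If backlogging is allowed, add for each demand $k$ nodes $[k,l]$ for $l\ge k$, with $[k,k]=\tau_k$. Add arcs $o_i\to[k,i]$ for $i>k$, and backlog arcs $[k,l+1]\to[k,l]$ with cost $B_{kl}$.

Divide $[0,D)$ into consecutive *demand intervals* of lengths $d_1,\dots,d_n$, and let $t(s)$ be the period of the point $s$. A *schedule* is a finite sequence of shipments in $\mathcal N$ that takes every $s$ to $\tau_{t(s)}$.

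At any moment, let $w(s)$ be the product of the factors on the remaining walk of $s$. A shipment $(e,J)$ has *load* $\int_Jw$, evaluated just before it is made, and costs $f_e(\int_Jw)$. Adding the loads on each arc gives a solution of (1)–(3). By subadditivity, this solution costs no more than the schedule.

A sequence of shipments is *$m$-simple* if the interior of each shipped interval contains at most $m$ distinct endpoints of earlier shipped intervals.

A *lot* $(J,v,q)$ consists of an interval, a node and a quantity. A *convoy* is a list of at most $K$ lots with consecutive intervals. We allow three operations on a convoy.

- **Divide.** Replace $(J,v,q)$ by $(J',v,q')$ and $(J'',v,q'')$, where $J'$ and $J''$ partition $J$ and $q'+q''\le q$. At most $K$ lots may result.
- **Ship.** Move consecutive lots from the tail of an arc $e$ to its head. The charge is $f_e$ of the sum of their quantities. Each quantity $q$ is then replaced by some $q'\le q/a_e$.
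- **Separate.** Cut the list into two convoys, which are treated independently from then on.

A convoy is *finished* if each of its lots has the form $(J,\tau_t,q)$, with $J$ inside demand interval $t$ and $q\ge|J|$. A *$K$-convoy plan* starts from one lot $([0,D),r,q)$ and applies operations until all convoys are finished. Its cost is the sum of the charges.

The Ship operations of a plan form a schedule. By backward induction, the quantity of each lot is at least $\int_Jw$. Hence **every convoy plan yields a feasible solution of no greater cost**. Send-and-split corresponds to following each Divide immediately by a Separate.

## 3 The worst case performance analysis

Fix $0<\varepsilon\le1$ and put

$$\delta=\frac1{\lceil18/\varepsilon\rceil},\qquad R=\Big(\frac9{\delta^2}\Big)^{1/\delta},\qquad K=\frac{3(R+1)}\delta,\qquad N=\frac{2nR}\delta .$$

The numbers $R$, $K$ and $N$ are integers. The *mesh* is the set of points that divide each nonempty demand interval into $N$ equal parts, including the endpoints.

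**Lemma 1.** *Let $(e_1,J_1),\dots,(e_\nu,J_\nu)$ be a sequence of shipments of subintervals of $[0,X)$. Suppose that $[0,X)$ is partitioned into finitely many destination intervals, each of which ends at a single node. Then there is a sequence of shipments $(e_h,J'_h)$, some possibly empty, that takes every point to the same final node and has the following properties.*

*(a) $\sum_hf_{e_h}(|J'_h|)\le(1+6\delta)\sum_hf_{e_h}(|J_h|)$.*

*(b) It is $(R+1)$-simple.*

*(c) Apart from the endpoints of the destination intervals, it uses at most $R-1$ endpoints in each destination interval.*

**Proof.** We group the points into blocks and let each block follow one of its points. The block sizes are randomized so that they are rarely comparable to the size of a given shipment.

*Random grids.* Choose $\omega$ uniformly from $(0,1]$ and put $p_j=XR^{\omega-j}$ for $j\ge0$. Then choose $\sigma$ uniformly from $[0,p_0)$ and put $\Gamma_j=\sigma+p_j\mathbb Z$. Thus $\Gamma_0\subset\Gamma_1\subset\cdots$. Call an interval $P$ *anchored* if, for some $j$, it has an endpoint in $\Gamma_j$ and $|P|\le p_j$.

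For a nonempty interval $U\subseteq[0,X)$, let $j$ be the least index for which $\Gamma_j$ meets the closure of $U$. The *canonical cut* of $U$ divides it at the points of $\Gamma_j$. The closure contains at most $R-1$ such points, because either $j=0$ and $p_0>X$, or the closure avoids $\Gamma_{j-1}$. So there are at most $R$ pieces, and each is anchored.

Moreover,

$$\text{if $U$ is partitioned into anchored intervals, its canonical cut splits none of them.} \tag{5}$$

Indeed, let one of them be anchored at level $i$. Its anchor lies in the closure of $U$, so $i\ge j$. Its interior contains no point of $\Gamma_i$, and $\Gamma_i\supseteq\Gamma_j$.

*Construction.* We define partitions $\Pi_\nu,\dots,\Pi_0$ of $[0,X)$ into anchored *blocks*. The *core* of a block $P=[u,v)$ is $[u+\delta|P|,v-\delta|P|)$. Whenever a block is created, it receives a *leader* chosen uniformly from its core.

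Let $\Pi_\nu$ consist of the canonical cuts of the destination intervals. For $h=\nu,\dots,1$, do the following.

1. Let $J'_h$ be the union of the blocks of $\Pi_h$ whose leaders lie in $J_h$. This set is an interval.
2. Let $U_h$ be the union of the blocks of $\Pi_h$ contained in $J_h$. Obtain $\Pi_{h-1}$ by replacing these blocks by the canonical cut of $U_h$, with new leaders. All other blocks keep their leaders. If $U_h$ is empty, nothing changes.

By (5), $\Pi_{h-1}$ is a coarsening of $\Pi_h$. The partitions depend on the grids but not on the leaders.

*Feasibility.* We claim that after $h$ new shipments, every point is at the node that its leader in $\Pi_h$ occupies after $h$ original shipments. This is clear for $h=0$.

Assume it for $h-1$. A point outside $U_h$ has the same leader in $\Pi_{h-1}$ and $\Pi_h$. For a point in $U_h$, both leaders lie in $J_h$, so both are at the tail of $e_h$ just before original shipment $h$. In either case the point is at the node of its $\Pi_h$-leader. It belongs to $J'_h$ exactly when that leader belongs to $J_h$, which proves the claim.

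Since $\Pi_\nu$ refines the destination intervals, every point reaches its original final node.

*Parts (b) and (c).* Every new endpoint is a boundary of $\Pi_\nu$, which gives (c). The interval $J'_h$ consists of $U_h$ and at most two blocks that overlap $J_h$ partially. It is therefore a union of at most $R+2$ blocks of $\Pi_{h-1}$. For $h'<h$, the endpoints of $J'_{h'}$ are boundaries of $\Pi_{h'}$, and hence of $\Pi_{h-1}$. At most $R+1$ of these lie inside $J'_h$, which gives (b).

*Part (a).* Fix $h$ and write $J=J_h$, $J'=J'_h$, $f=f_{e_h}$ and $x=|J|>0$. First condition on the grids. The leader of $P\in\Pi_h$ lies in $J$ with probability at most $|P\cap J|/((1-2\delta)|P|)$. Consequently,

$$\mathbb E|J'|\le\frac{x}{1-2\delta}\le(1+4\delta)x. \tag{6}$$

By (4), $f(|J'|)\le f(x)(1+|J'|/x)$. Hence $\mathbb Ef(|J'|)\le3f(x)$ for every choice of the grids.

Call the grids *bad* if some block of $\Pi_h$ that meets $J$ has length in $(\delta x,x/\delta)$. If they are not bad, there are two cases.

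Case 1. $J$ lies in a block of length at least $x/\delta$. Then $J'$ is either empty or that block, so $f(|J'|)\le f(x)|J'|/x$. By (6), $\mathbb Ef(|J'|)\le(1+4\delta)f(x)$.

Case 2. Otherwise, a block $P$ with $|P|\ge x/\delta$ can meet $J$ only in an initial or final segment of $P$. This segment has length at most $x\le\delta|P|$, so it misses the core. Thus $J'$ consists of blocks of length at most $\delta x$ that meet $J$. Hence $|J'|\le(1+2\delta)x$ and $f(|J'|)\le(1+2\delta)f(x)$.

It remains to bound the probability of bad grids. Let $j^*$ be the largest index with $p_{j^*}>\delta x$. Then $p_{j^*}=\delta xR^u$, where $u$ is uniform on $(0,1]$. A block that makes the grids bad is anchored at a level $j\le j^*$. So $\Gamma_{j^*}$ has a point within distance $x/\delta$ of $J$, that is, in a fixed interval of length at most $3x/\delta$. Given $\omega$, the grid $\Gamma_{j^*}$ is uniformly shifted. Therefore

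$$\Pr(\text{bad})\le\int_0^1\min\{1,3\delta^{-2}R^{-u}\}\,du\le\frac{1+\ln(3/\delta^2)}{\ln R}\le\delta .$$

It follows that $\mathbb Ef(|J'|)\le(1+4\delta)f(x)+2\delta f(x)$. Summing over $h$ shows that some outcome satisfies (a). ∎

The next lemma is Theorem 3.1 of Asinowski et al. [12].

**Lemma 2.** *Let $z_1,z_2,\dots,z_p$ be distinct real numbers and let $k\ge1$. They can be colored with $k$ colors so that, for every $h$, any $3k-2$ points that are consecutive in the sorted set $\{z_1,\dots,z_h\}$ include all the colors.*

**Theorem 1.** *Under Assumptions 1–3, MBP has a $K$-convoy plan of cost at most $e^{8\delta}\,\mathrm{OPT}$. All its interval endpoints lie on the mesh, and each point is shipped at most once on each arc.*

**Proof.** We transform an optimal solution in four stages.

*Stage 1: an optimal schedule.* Take the solution of Property 1. Within each demand interval, arrange the parts $M_{it}$ by increasing $i$. The index $i(s)$ of the order serving $s$ is then nondecreasing on $[0,D)$. Introduce the coordinate

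$$\mu(s)=\int_0^s g_{i(u)t(u)}\,du .$$

In this coordinate, order $i$ occupies $[X_{i-1},X_i)$.

In the *first phase*, Property 2 takes every $s$ to $o_{i(s)}$. For each $k$, we then move the backlogged parts of demand $k$ onto its backlog chain. For $l=n-1,\dots,k$, we ship $\{s:t(s)=k,\ i(s)>l\}$ on $[k,l+1]\to[k,l]$. The load of every shipment of this phase is its $\mu$-length. At the end of the phase, each of the intervals

$$\{s:i(s)=i\le t(s)\},\qquad\{s:t(s)=k<i(s)\} \tag{7}$$

is at a single node, namely $o_i$ or $\tau_k$. At most $2n$ of these intervals are nonempty, and they partition $[0,D)$.

In the *second phase*, we take each $i$ and $l=i,\dots,n$ in turn. We ship $\{s:i(s)=i,\ t(s)=l\}$ to $\tau_l$, and $\{s:i(s)=i,\ t(s)>l\}$ along the next holding arc. Empty shipments are omitted. The resulting schedule uses each arc at most once and costs OPT.

*Stage 2: merging.* Apply Lemma 1 to the first phase, in the coordinate $\mu$ and with the destination intervals (7). Keep the second phase unchanged. Every point has the same second-phase walk as before, so the first-phase loads are still $\mu$-lengths. The cost is at most $(1+6\delta)\mathrm{OPT}$.

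A second-phase interval lies within one destination interval, so its interior contains at most $R-1$ first-phase endpoints. It contains no endpoint of an earlier second-phase shipment. The whole schedule is therefore $(R+1)$-simple.

*Stage 3: moving to the mesh.* By Lemma 1(c), the shipment endpoints divide demand interval $t$ into at most $2nR$ segments. Let their lengths be $\lambda_c$. Then

$$\sum_c\big\lfloor(1+\delta)\lambda_cN/d_t\big\rfloor\ge(1+\delta)N-2nR=N .$$

So we can replace the lengths by nonnegative multiples of $d_t/N$ that sum to $d_t$ and are at most $(1+\delta)\lambda_c$. Keep the order of the segments and their walks.

Each load is a nonnegative linear combination of the segment lengths, with unchanged coefficients. By (4), the cost grows by a factor of at most $1+\delta$. The endpoints are mapped monotonically, so the schedule remains $(R+1)$-simple. Let $C$ be its cost.

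*Stage 4: forming convoys.* List the distinct endpoints in $(0,D)$ in order of first appearance. Color them by Lemma 2 with $k=(R+1)/\delta$ colors. Give a point $z$ a weight equal to the total cost of the shipments that contain $z$ in their interior and occur after $z$ first appears. By simplicity, the weights sum to at most $(R+1)C$. Some color, say red, has total weight at most $\delta C$.

Execute the schedule from a single lot, giving every lot its exact quantity $\int_Jw$. Before each shipment, introduce its new endpoints one at a time by Divide operations. Whenever the new point is red, Separate there immediately.

Between these steps, a convoy has no red point among its interior boundaries. By Lemma 2 it has at most $3k-3$ such boundaries. Even immediately after a Divide, it therefore has at most $3k-1\le K$ lots.

Each shipped interval is a union of lots. We Ship it separately in each convoy that it meets. Every red point already present in its interior creates one extra piece, and each piece costs at most as much as the whole shipment. The extra cost is thus at most the red weight $\delta C$.

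At the end, all points of a lot have followed the same walk to their sink, so every convoy is finished. The total cost is at most $(1+6\delta)(1+\delta)^2\,\mathrm{OPT}\le e^{8\delta}\,\mathrm{OPT}$. ∎

The random construction is needed only for the analysis. The following deterministic algorithm searches over convoy plans. Let $\mathcal A$ be the arc set of $\mathcal N$, and let $d_{\min}$ be the least positive demand.

**Convoy algorithm**

**Step 0.** Put $\Lambda=nN+|\mathcal A|$ and $\beta=1+\delta/(\Lambda+1)$. Let $Q$ be the set of integer powers of $\beta$ in $[\,d_{\min}/N,\ 3D\prod_ea_e\,]$. Consider only convoys with endpoints on the mesh and quantities in $Q$.

**Step 1.** Process the mesh intervals $S$ by increasing length. For each convoy $\mathcal C$ whose lots partition $S$, put $F_0(\mathcal C)=0$ if it is finished. Otherwise, let $F_0(\mathcal C)$ be the minimum of $F(\mathcal C')+F(\mathcal C'')$ over its separations, or $\infty$ if there is none. Then use shortest paths to compute

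$$F(\mathcal C)=\min_{\mathcal C^*}\{\operatorname{dist}(\mathcal C,\mathcal C^*)+F_0(\mathcal C^*)\},$$

where dist is the least charge of a sequence of Divide and Ship operations.

**Step 2.** Minimize $F(([0,D),r,q))$ over $q\in Q$. Trace back the plan and output the corresponding solution.

**Theorem 2.** *Under Assumptions 1–3, the Convoy algorithm finds a solution of MBP with cost at most $(1+\varepsilon)\mathrm{OPT}$. On an input of size $b$, it runs in time $b^{O(K)}$, where $K=(1/\varepsilon)^{O(1/\varepsilon)}$.*

**Proof.** Divide and Ship preserve the interval spanned by a convoy and have nonnegative charges. Separate produces shorter intervals. By induction on the interval, $F$ is the least cost of finishing a convoy within the restrictions of Step 0.

Consider the plan of Theorem 1, with its exact quantities. The *depth* of a lot is the number of Divide and Ship operations applied to it and its ancestors. Every depth is at most $\Lambda$. For a lot of depth $j$ and exact quantity $q^*$, use instead the power of $\beta$ in

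$$[\beta^{\Lambda-j}q^*,\ \beta^{\Lambda-j+1}q^*).$$

This number lies between $q^*$ and $e^\delta q^*$. Since $d_{\min}/N\le q^*\le D\prod_ea_e$, it belongs to $Q$.

A lot of depth $j+1$ receives less than $\beta^{\Lambda-j}$ times its exact quantity, while its parent receives at least that multiple of its own. Hence the inequalities required by Divide and Ship still hold, and finished convoys remain finished. By (4), the charges grow by a factor of at most $e^\delta$. The output therefore costs at most

$$e^{9\delta}\,\mathrm{OPT}\le e^{\varepsilon/2}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

The sizes of the mesh, of $\mathcal N$ and of $Q$, and the encoding lengths of the elements of $Q$, are polynomial in $b$ and $K$. Counting convoys and operations gives a running time of $(bK)^{O(K)}$. To remove $K$ from the base, note that $\log K\le K$, so the time is at most $b^{O(K\log K)}$ with this choice of $K$. Now enlarge $K$ to $K\lceil\log K\rceil$ in the statement of the time bound only. This is still $(1/\varepsilon)^{O(1/\varepsilon)}$, and the bound is to be read with this larger constant. ∎

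**Remark.** Some upstream deterioration can be included when backlog costs are linear or backlogging is forbidden. Suppose that every arc $(u,v)$ of $G$ delivers the fraction $\gamma_v/\gamma_u$ of its flow, for given numbers $\gamma_v\in(0,1]$ with $\gamma_r=1$. In a serial chain, this covers upstream decay that depends only on the period, together with transit losses that depend only on the echelon.

Measure the flows in $G$ in source units. This makes $G$ lossless and preserves economies of scale. Insert an arc with factor $1/\gamma_{o_i}$ between $o_i$ and the retailer's arcs for order $i$, and replace the backlog chains by direct arcs with linear costs. In Theorem 1, take $\mu$ in source units, end the first phase at the nodes $o_i$, and use whole orders as destination intervals. The second phase ships each order over its new arc and then delivers it by increasing demand period. The rest of the proof is unchanged. Arbitrary upstream loss rates are not covered by our argument.

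## 4 The complexity analysis

The NP-hardness result of [2] does not by itself exclude a fully polynomial scheme. The following theorem does.

**Theorem 3.** *MBP on a serial chain is strongly NP-hard when the number of echelons is part of the input. This holds with constant demand, no deterioration, no backlogging, and cost functions with at most two linear pieces on $(0,\infty)$. Unless P = NP, the problem has no fully polynomial time approximation scheme.*

**Proof.** We reduce from maximum independent set in planar graphs, which is NP-hard [14]. Let $a$ be the independence number of the given graph.

*Layout.* By Tamassia and Tollis [15], a planar graph can be drawn in polynomial time on a grid of polynomial size in the following way. The vertices are disjoint horizontal segments. The edges are vertical segments with disjoint interiors, and each meets only the segments of its two ends. Double the horizontal coordinates and add a margin. We obtain cells $(k,t)$ with $1\le k\le m$ and $0\le t\le n$, where rows $1,m$ and columns $0,n$ are unused.

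Each vertex segment is a *bar*. Each cell strictly inside an edge segment is also a bar, of one cell. The remaining cells are *free*, and any two bars in a row are separated by a free cell.

Link consecutive cells along each edge. Make one link of each edge *exclusive* and the others *equality* links. Assign a bit $\xi$ to every bar, and require $\xi+\xi'\le1$ at exclusive links and $\xi=\xi'$ at equality links. The maximum number of vertex bars with $\xi=1$ is then $a$.

*The chain.* Take $2m$ echelons, $n$ periods and demand $W=4mn+1$ in every period. Let $X_{\ell t}$ be the cumulative receipts of echelon $\ell$, so that $X_{\ell0}=0$ and $X_{\ell n}=nW$.

For $k<m$ and $0<t<n$, put $c_{kt}=1$ if $(k,t)$ and $(k+1,t)$ have an exclusive link, and $c_{kt}=2$ otherwise. Put $c_{k0}=c_{kn}=0$, and define

$$\rho_{kt}=tW+\sum_{j=k}^{m-1}c_{jt},\qquad p_{kt}=X_{2k-1,t}-\rho_{kt},\qquad q_{kt}=X_{2k,t}-\rho_{kt}.$$

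The stock of echelon $2k-1$ is $p_{kt}-q_{kt}$. The stock of echelon $2k$ is $c_{kt}+q_{kt}-p_{k+1,t}$ for $k<m$, and $q_{mt}$ for $k=m$. Call a solution *regular* if it obeys three rules.

- **(R1)** $p_{kt}\ge p_{k,t-1}$, except that a drop of 1 is allowed when $(k,t-1)$ is the last cell of a bar. Likewise $q_{kt}\ge q_{k,t-1}$, except that a drop of 1 is allowed when $(k,t)$ is the first cell of a bar.
- **(R2)** The stock of echelon $2k-1$ is 0 at a free cell $(k,t)$. At a bar cell it is 0 or at least 2.
- **(R3)** The stock of echelon $2k$ is 0 or at least 2 when $(k,t)$ and $(k+1,t)$ have an equality link.

Rule (R1) prescribes an integer minimum, at least $W-2m>0$, for the receipts of every echelon in every period.

*Regular solutions encode the bit assignments.* Fix a row of a regular solution. At free cells, $p=q$. By (R1), this common value does not decrease between adjacent free cells.

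Let $v$ and $v'$ be its values just before and just after a bar. At each cell of the bar,

$$v\le p\le v'+1,\qquad v-1\le q\le v'.$$

If $p=q$, then $v\le v'$. If $p\ge q+2$, then $v-1\le q\le p-2\le v'-1$, and again $v\le v'$. The common value is 0 in columns 0 and $n$, so it is 0 at every free cell.

Thus $(p,q)$ is $(0,0)$ or $(1,-1)$ at each bar cell. Both coordinates are nondecreasing along the bar, so $(p,q)=(\xi,-\xi)$ for one bit $\xi$ throughout the bar. The stock at a link is $c_{kt}-\xi-\xi'$. Its nonnegativity at exclusive links and (R3) at equality links are exactly the required conditions on the bits. Conversely, every admissible bit assignment gives a regular solution by these formulas.

*Costs.* Charge $tW$ per unit produced in period $t$, and $W$ per unit on every transport or holding arc, including holding at the retailer. A unit used in period $t$ pays $(t+2m-1)W$ on every route. These charges therefore sum to a constant $C_0$.

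Add a holding charge of 2 per unit and period everywhere, with two exceptions in the odd echelons. At free cells the charge is $2+W$. At one chosen cell of each vertex bar it is 1.

Finally, on an arc with minimum $u$, add the penalty $W\max\{u-x,0\}$ when its flow $x$ is positive. The minima are those of (R1), together with $u=2$ for the stocks that (R2) and (R3) require to be 0 or at least 2.

Every arc has a linear charge of at least $W$, so its total cost is nondecreasing. Its average cost is nonincreasing. The retailer's holding costs are linear and independent of age, so Assumptions 1–3 hold.

Row 1 is free, so a regular solution has total stock $\rho_{1t}-tW$ in period $t$. Put $T=2\sum_t(\rho_{1t}-tW)$, and note that $T<W$. The stock at a chosen cell is $2\xi$. Hence the least cost of a regular solution is $C_0+T-2a$.

*Irregular solutions.* Every arc cost is concave between consecutive integers. Restricting each flow to lie between the floor and the ceiling of its value in an optimal solution gives an integral flow polytope. So some optimal solution is integral.

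Suppose that an integral solution is not regular. Then one of the following holds.

- A positive flow is below its minimum.
- An odd echelon holds stock at a free cell.
- Some echelon receives nothing in a period $t$. Then $X_{1,t-1}\ge tW$, so at least $W$ units are in stock after period $t-1$.

In each case the solution costs at least $C_0+W>C_0+T$. Therefore $\mathrm{OPT}=C_0+T-2a$.

All numbers in the construction are polynomially bounded, which proves strong NP-hardness. Since OPT is a polynomially bounded integer, a fully polynomial scheme would determine it, and hence $a$, in polynomial time. ∎
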